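# Derivative-Free Estimation of the Score Vector and Observed Information Matrix in Singular and Chaotic State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doucet, Jacob and Rubenthaler [1], following Ionides et al. [2, 3], proposed estimators of the score vector and observed information matrix which perturb the parameter at every time step and only need a simulator of the latent process. Error bounds for long series, for these and other particle estimators, assume that process noise makes the latent chain mix. We show that the perturbations can supply the mixing themselves. We treat analytic models on a torus in which some or all of the state equations are free of noise, including deterministic Anosov and expanding maps. Besides irreducibility and controllability, we assume that the noise reaches every neutral direction of the dynamics. Extrapolated versions of the estimators then recover the score and observed information of any $T$ observations with root mean squared error $\varepsilon\sqrt T$ from $T\varepsilon^{-2}\,\mathrm{polylog}(T/\varepsilon)$ simulator calls. Up to the logarithmic factor, this cost cannot be improved even for independent latent variables. In the same models, the bootstrap likelihood estimator used by finite difference methods can require exponentially many particles. We also show that the condition on neutral directions is necessary and sufficient for a natural bound on the score.

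## 1 Introduction

Let $\ell(\theta)$, $\theta\in\mathbb R^d$, be the log-likelihood of observations $y_{1:T}$ from a state-space model. We wish to compute the score vector $\nabla\ell(\theta)$ and the observed information matrix $-\nabla^2\ell(\theta)$, which drive likelihood maximization and provide standard errors. We can simulate the latent process one step at a time and evaluate the observation density. No transition density and no derivative is available.

Iterated filtering [2, 3] addresses this problem by letting the parameter fluctuate randomly along the series. Doucet, Jacob and Rubenthaler [1] used independent fluctuations. They showed that the resulting shifts in the posterior mean and covariance approximate $\nabla\ell$ and $\nabla^2\ell$. Their analysis leaves two questions open. Their bias expansion holds for fixed $T$, and its dependence on $T$ is worked out only for independent latent variables. Moreover, their mean squared errors from $N$ samples, $N^{-2/3}$ for the score and $N^{-1/2}$ for the information, are those of finite differences. It is therefore unclear for which models the method works on long series, and what is gained by perturbing the parameter inside the dynamics.

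Existing bounds for long series rely on mixing conditions on the transition kernel. This is so for fixed-lag smoothing [4], for methods that evaluate the transition density [5, 6], and for methods that differentiate the simulator [7]. The perturbation theory of [8] needs only a local minorization, but it compares the kernels of two models in total variation. None of these results applies to deterministic dynamics, where no minorization holds and the perturbed kernel is singular with respect to the original one.

Yet chaotic dynamics with little or no process noise are a well-known failure case of particle methods, and a main motivation for replacing the likelihood by summary statistics [9, 10]. For uniformly hyperbolic maps, the maximum likelihood estimator is consistent [11] and the exact filter is stable [12]. These results give no way of computing derivatives of the likelihood.

This paper makes three contributions. First, Section 2 gives an exact change of variables which turns a model with noise-free equations into a reweighted, uniformly mixing Markov chain. It requires that no neutral direction escape the noise, and this condition characterizes the models whose score is controlled by the precision of the observations (Theorem 1). Second, we expand the bias of the estimators of [1] to all orders with remainders linear in $T$ (Theorem 2). An extrapolation then achieves polynomially small bias with perturbations that are only polylogarithmically small. Third, Section 3 shows that such perturbations make the model mix in polylogarithmic time. This gives an error bound for the extrapolated fixed-lag algorithm of [1] (Theorem 3), and our main result, Theorem 4: both derivatives can be estimated at the Monte Carlo rate and at a cost linear in $T$, up to logarithms, even with no process noise at all.

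The proofs are collected in two appendices.

## 2 Shift estimators for singular state-space models

### 2.1 Notation

The state space is $\mathbb X=\mathbb T^{m_1}\times\mathbb T^{m_2}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $m=m_1+m_2$. Either factor may be absent. Points and tangent vectors are written $x=(x',x'')$. The Euclidean norm is $|\cdot|$, the norms $|\cdot|_2$ and $|\cdot|_\infty$ refer to sequences, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Expectation, variance and covariance are $\mathbb E$, $\mathbb V$ and $\mathrm{Cov}$.

Positive constants $c$ and $C$ may change at each occurrence. They depend only on $F,f,g,\nu,\theta^\star$ and the law of the perturbations, all introduced below. In particular, they do not depend on $T$ or on the data.

### 2.2 Model and assumptions

We consider the model $X_0\sim\nu$ and, for $1\le t\le T$,
$$
X_t'=F(X_{t-1},\theta)+W_t,\qquad X_t''\sim f(\cdot\mid X_{t-1},\theta),\qquad Y_t\sim g(\cdot\mid X_t,\theta).\tag{1}
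$$
Here $\nu$, $f$ and $g$ are positive densities. The main case is $W_t=0$. The first $m_1$ equations are then noise-free, and the dynamics are deterministic if $m_2=0$. To cover nearly deterministic models too, we let the $W_t$ be i.i.d. with any law supported in a small ball. No constant will depend on this law.

Fix $\theta^\star$ and put $F_\star=F(\cdot,\theta^\star)$, $A=\partial F_\star/\partial x'$ and $B=\partial F_\star/\partial x''$. A *trajectory* is a sequence with $x_t'=F_\star(x_{t-1})$. A *$\delta$-trajectory* satisfies each of these equations up to distance $\delta$. We use the following assumptions.

- **A1.** The functions $F$, $\log f$ and $\log\nu$ are real-analytic for $\theta$ near $\theta^\star$. The functions $\varphi_y(x,\theta)=\log g(y\mid x,\theta)-\log g(y\mid 0,\theta^\star)$ have bounded holomorphic extensions to a complex neighbourhood of $\mathbb X\times\{\theta^\star\}$. The neighbourhood and the bound do not depend on $y$.

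- **A2.** The map $F_\star$ is a submersion. Any two nonempty open sets are joined by trajectories of every sufficiently large length.

- **A3.** Along every trajectory $(x_t)_{t\in\mathbb Z}$, the only bounded solution of
$$
a_t=A(x_t)^{\top}a_{t+1},\qquad B(x_t)^{\top}a_{t+1}=0,\qquad t\in\mathbb Z,\tag{2}
$$
is $a=0$.

- **A4.** For some $n_0$ and every $x_0$, the map $(\theta_{1:n_0},x''_{1:n_0})\mapsto x_{n_0}$ defined by $x_t'=F(x_{t-1},\theta_t)$ is a submersion wherever $\theta_1=\dots=\theta_{n_0}=\theta^\star$.

Assumption A3 is the essential one. It says that a direction which neither expands nor contracts must be reached by the noise. When $A$ and $B$ are constant, it says that $(A,B)$ has no uncontrollable eigenvalue on the unit circle, a condition familiar from Kalman filtering [13]. For diffeomorphisms it is a form of Mañé's criterion for structural stability [14].

Assumption A4 is used only in Section 3. It holds with $n_0=1$ if $\partial F/\partial\theta$ has rank $m_1$. It can therefore always be arranged by adding to $F$ a dummy parameter whose nominal value is zero.

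**Example 1.** Let $m_2=0$ and let $F_\star$ be a topologically mixing Anosov diffeomorphism or an expanding map. Then A2 holds. For a solution of (2) and a tangent sequence $v_{t+1}=A(x_t)v_t$, the product $\langle a_t,v_t\rangle$ is constant. Every tangent sequence is the sum of one that decays forwards and one that decays backwards, so A3 holds. A concrete case is the area-preserving map
$$
F(x,\theta)=\big(2x_1+x_2+\epsilon\sin 2\pi x_1+\theta,\;\;x_1+x_2+\epsilon\sin 2\pi x_1\big)
$$
with $\epsilon$ small, observed in wrapped normal noise. It satisfies A1–A4 with a scalar parameter and $n_0=2$.

**Example 2.** Let $z_t$ follow the map of Example 1 and force a noisy rotor $(q_t,p_t)$. That is, $q_t=q_{t-1}+p_{t-1}$, and $p_t$ has an arbitrary positive analytic density given the previous state. The second equation in (2) removes the $q$-component of $a$, and Example 1 removes the rest. Assumptions A1–A4 hold with $n_0=2$ and the same observation noise. The rotor need not be hyperbolic, and no iterate of the transition kernel has a density.

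### 2.3 A change of variables and the size of the score

As in [1], let $\bar\ell(\theta_{1:T})$ be the log-likelihood of the extended model which uses $\theta_t$ at time $t$. Then $\nabla\ell=\sum_t\nabla_t\bar\ell$ and $\nabla^2\ell=\sum_{s,t}\nabla^2_{st}\bar\ell$ at $(\theta,\dots,\theta)$. In a chaotic model, differentiating a path with respect to $\theta$ produces terms that grow exponentially in $T$. We remove them by a change of variables.

Call $u_t=(\theta_t-\theta^\star,w_t)$ a *control*, and write $F_{u_t}(x)=F(x,\theta_t)+w_t$. A path is *driven by $u$* if $x_t'=F_{u_t}(x_{t-1})$ for all $t$. Such a path is determined by its free coordinates $z=(x_0,x''_{1:T})$, and we denote it by $x^u(z)$.

For $\delta>0$, let $P$ be the law of the following *reference chain* $\xi$. The variables $\xi_0$ and $\xi''_t$ are uniform, and
$$
\xi_t'=F_\star(\xi_{t-1})+e_t,
$$
where $e_t$ is uniform on the ball of radius $\delta$. All these draws are independent.

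**Lemma 1.** *Assume A1–A3. There are $\gamma,C>0$ such that the following holds for all small enough $\delta$. For each $\delta$-trajectory $\xi_{0:T}$ and each complex control with $|u|_\infty\le\delta$, there are $v_t\in\mathbb C^m$ and $j_t\in\mathbb C$, $0\le t\le T$. They are holomorphic in $u$, real for real $u$, and bounded by $C\delta$. Moreover:*

*(i) For real $u$, the path $\xi+v$ is driven by $u$, and for every bounded measurable $\Psi$,*
$$
\int\Psi(x^u(z))\,dz=\mathbb E_P\Big[\Psi(\xi+v)\exp\sum_{t=0}^Tj_t\Big].
$$

*(ii) If $(\xi,u)$ and $(\tilde\xi,\tilde u)$ coincide at all times in $[t-l,t+l]$, then $|v_t-\tilde v_t|+|j_t-\tilde j_t|\le Ce^{-\gamma l}$.*

The proof is in Section A.2. We fix $\delta$ from now on, small enough for $x=\xi+v$ to stay well inside the domains of holomorphy given by A1. Put
$$
\phi_0=j_0+\log\nu(x_0),\qquad \phi_t=j_t+\log f(x''_t\mid x_{t-1},\theta_t)+\varphi_{y_t}(x_t,\theta_t).\tag{3}
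$$
Include the $W_t$ in $P$ as independent variables. Lemma 1 then gives, up to a constant that depends only on the data,
$$
\bar\ell(\theta_{1:T})=\log\mathbb E_P\exp\sum_t\phi_t .\tag{4}
$$
This identity is exact, although the reference chain has noise of fixed size $\delta$. It is used only in the analysis.

**Remark 1.** The correction $v$ is a shadowing correction, close to least squares shadowing [15]. Shadowing alone misses part of Ruelle's linear response formula [16, 17]. Here the change of measure is carried by the Jacobian terms $j_t$. The reference chain takes the place of the symbolic coding of [18], which is why the full dynamics need not be hyperbolic.

The next result shows that A3 is exactly the condition under which the score is controlled by the precision of the observations.

**Theorem 1.** *Let $F(x,\theta)=F_\star(x)+\theta$, $\theta^\star=0$ and $W_t=0$. Let $f$ not depend on $\theta$, and let $F_\star,f,\nu$ be as in A1–A2. Then A3 holds if and only if there are $r,C>0$ such that*
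$$
|\nabla_t\bar\ell(\theta_{1:T})|\le C\,(1+\mathrm{Lip}\,\varphi)\tag{5}
$$
*for all $T$ and $t$, all data, all $\theta_{1:T}$ with $\max_s|\theta_s|\le r$, and all observation densities $g(y\mid x)\propto e^{\varphi(y-x)}$ on $\mathbb X$ with $\varphi$ smooth.*

The proof is in Section A.3. The converse part is a statistical counterpart of the theorem that Lipschitz shadowing implies structural stability [19].

### 2.4 Shift estimators when the prior concentrates

The *perturbed model* uses the parameter $\Theta_t=\theta+\tau Z_t$ at time $t$. All coordinates of all $Z_t$ are i.i.d., with variance $1$ and fourth moment $3$. Their density is symmetric, bounded, compactly supported and bounded below near zero. An example is the mixture $\frac35U[-1,1]+\frac25U[-\sqrt6,\sqrt6]$. We use bounded variables in place of normal ones so that $\Theta_t$ stays near $\theta^\star$.

The shift estimators of [1] are
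$$
S^{(1)}_\tau=\tau^{-1}\,\mathbb E_\tau\Big[\sum_tZ_t\,\Big|\,y_{1:T}\Big],\qquad
S^{(2)}_\tau=\tau^{-2}\Big(\mathbb V_\tau\Big[\sum_tZ_t\,\Big|\,y_{1:T}\Big]-TI\Big).
$$
From here on, $r\le1/2$ is a sufficiently small constant, and we assume $|\theta-\theta^\star|\le r$, $0<\tau\le r$ and $|W_t|\le r$.

**Theorem 2.** *Assume A1–A3. Every partial derivative of $\ell$ of order $k\ge1$ is bounded by $T(Ck)^{Ck}$. For $j=1,2$ and every $p\ge1$, there is a polynomial $\Pi$ of degree less than $p$, with $\Pi(0)=\nabla^j\ell(\theta)$, such that*
$$
|S^{(j)}_\tau-\Pi(\tau^2)|\le T\,(Cp^C\tau)^{2p}\qquad\text{for all }0<\tau\le r.
$$
*In particular, $|S_\tau^{(j)}-\nabla^j\ell(\theta)|\le CT\tau^2$.*

The proof is in Section A.5. The bias thus grows linearly in $T$, as it does for independent latent variables. This holds even when perturbed and unperturbed paths separate after about $\log(1/\tau)$ steps.

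### 2.5 Bias reduction

Lemma 5 of [1] combines two values of $\tau$ to cancel the leading bias term. The same principle underlies simulation-extrapolation [20]. Theorem 2 lets us apply it to an order that grows with the accuracy. For $1\le i\le p$, put
$$
\vartheta_i=\frac{(2i-1)\pi}{2p},\qquad
\tau_i=\frac{\sin(\vartheta_i/2)}{C_1p^{C_1}},\qquad
\alpha_i=\frac{(-1)^{i-1}}p\cot\frac{\vartheta_i}2 .\tag{6}
$$

**Lemma 2.** *Assume A1–A3 and let $C_1$ be a large enough constant. Then $|\alpha_i|\le2$, $\tau_i\ge cp^{-C}$, and for $j=1,2$,*
$$
\Big|\sum_{i=1}^p\alpha_iS^{(j)}_{\tau_i}-\nabla^j\ell(\theta)\Big|\le Te^{-p}.
$$

## 3 Monte Carlo shift estimators

A *call* is a draw from $\nu$, or one step of the simulator together with one evaluation of $g$. The algorithms below store and copy states but never inspect them.

### 3.1 Forgetting created by the perturbations

Let $G_t$ be $g(y_t\mid X_t,\Theta_t)$, scaled by a factor that depends only on $y_t$ so that $c\le G_t\le1$. Artificial noise has long been used to keep particles diverse [21]. The next lemma quantifies its effect.

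**Lemma 3.** *Assume A1–A4. The perturbed model has the following properties with $R=\tau^{-C}$.*

*(a) For $s\le t$, the supremum of $\mathbb E_\tau[G_s\cdots G_t\mid X_s,Z_s]$ is at most $R$ times its infimum.*

*(b) Start the chain at $X_s=x$ and tilt its law by $G_{s+1}\cdots G_t$. For $i\ge0$, changing $x$ changes the law of $(X_k,Z_k)_{k>s+i}$ by at most $2e^{-i/R}$ in total variation.*

The proof is in Section B.1. At the nodes (6), $R$ is polynomial in $p$, while the bias in Lemma 2 is exponentially small in $p$. Both algorithms below exploit this. They use the lag $\Delta=\lceil C_2p^{C_2}\rceil$, where $C_2$ is a large enough constant.

### 3.2 Fixed-lag estimators

Run a bootstrap filter with $N$ particles and multinomial resampling on the perturbed model. As in [1], use it to approximate
$$
\tau^{-1}\sum_t\mathbb E_\tau[Z_t\mid y_{1:(t+\Delta)\wedge T}],\qquad
\tau^{-2}\Big(\sum_{|s-t|\le\Delta}\mathrm{Cov}_\tau[Z_s,Z_t\mid y_{1:((s\vee t)+\Delta)\wedge T}]-TI\Big).\tag{7}
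$$
Do this at each node $\tau_i$, with $p=\lceil\log N\rceil$. Combine the results with the weights $\alpha_i$ to obtain $\widetilde S^{(1)}_N$ and $\widetilde S^{(2)}_N$. The computation takes a single forward pass through the data.

**Theorem 3.** *Assume A1–A4. For all $T\ge1$, all $N\ge3$, all data and $j=1,2$,*
$$
\big\|\widetilde S_N^{(j)}-\nabla^j\ell(\theta)\big\|_2\le C(\log N)^C\Big(\sqrt{\frac TN}+\frac TN\Big).
$$

The proof is in Section B.3. Up to logarithms, this is the order known for smoothed additive functionals in strongly mixing models with a tractable transition density [6].

### 3.3 Estimators with nearly linear cost

The term $T/N$ comes from the bias of the particle filter. We remove it with the conditional particle filter [22]. This Markov kernel runs a bootstrap filter with $N_0$ free particles and one more particle frozen along the current path. It then selects a new path according to the final weights. It leaves the smoothing distribution invariant.

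Let $p=\lceil\log(NT)\rceil$. For each node $\tau=\tau_i$ and each time $t$, proceed independently as follows.

1. Put $a=(t-2\Delta-1)\vee0$ and $b=(t+2\Delta)\wedge T$. Consider the perturbed model started from $\nu$ at time $a$, with data $y_{a+1:b}$.
2. Simulate a path of this model. Update it $\lceil C_3p\rceil$ times by the conditional particle filter with $N_0=\lceil2R(b-a)\rceil$, where $C_3$ is a large enough constant. Repeat this $N$ times independently.
3. From the $N$ final paths, compute the sample mean $\bar Z_t$ of $Z_t$, and the unbiased sample covariance $\bar V_t$ of $Z_t$ and $\sum_{|s-t|\le\Delta}Z_s$.

At each node, form $\tau^{-1}\sum_t\bar Z_t$ and $\tau^{-2}\sum_t(\bar V_t-I)$. Combine these with the weights $\alpha_i$ to obtain $\widehat S_N^{(1)}$ and $\widehat S_N^{(2)}$.

**Theorem 4.** *Assume A1–A4. For all $T\ge1$, all $N\ge3$ and all data, these estimators use at most $CNT(\log NT)^C$ calls and satisfy*
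$$
\big\|\widehat S_N^{(j)}-\nabla^j\ell(\theta)\big\|_2\le C(\log NT)^C\sqrt{\frac TN},\qquad j=1,2.
$$
*Hence, for $0<\varepsilon\le1$, the score vector and the observed information matrix can be estimated with root mean squared error $\varepsilon\sqrt T$ from*
$$
C\,T\varepsilon^{-2}\big(\log(3T/\varepsilon)\big)^C\tag{8}
$$
*calls. The constants are uniform in the law of $W_t$, including $W_t=0$.*

The scale $\sqrt T$ is the one that matters for inference, as the following consequence shows. Both results are proved in Section B.4.

**Corollary 1.** *Assume A1–A4. Suppose that $\ell$ has a critical point $\hat\theta$ within $r/2$ of $\theta^\star$, with $-\nabla^2\ell(\hat\theta)\succeq\iota TI$ for some $\iota>0$. There is $r_1>0$, independent of $T$, with the following property. Newton's method with the estimators of Theorem 4, started within $r_1$ of $\hat\theta$, returns a point within $\varepsilon/\sqrt T$ of $\hat\theta$ with probability at least $0.99$, at cost (8). Here $r_1$ and $C$ also depend on $\iota$.*

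**Remark 2.** Over the class of models considered, (8) is optimal up to the logarithmic factor. Take $m_1=0$, $f(x)=1+\beta\cos2\pi x$, $g(y\mid x,\theta)=1+\theta\cos2\pi(y-x)$, $\nu$ uniform and $y_t\equiv0$. Then $\nabla\ell(0)=T\beta/2$. An algorithm making $M$ calls sees at most $M$ independent draws from $f$. The chi-squared divergence between their laws for $\beta=M^{-1/2}/2$ and for $\beta=0$ is at most $e^{1/8}-1$. By the two-point argument, its root mean squared error is at least $cT/\sqrt M$ in one of these two models.

### 3.4 Comparison with finite difference type estimators

Finite differences, simultaneous perturbations and the static shift estimators of [1] all start from an estimate $\widehat{\mathcal L}$ of the likelihood $\mathcal L=e^{\ell}$ at a fixed parameter. With only a simulator, the standard choice is the bootstrap filter. It fails in the deterministic case.

**Lemma 4.** *Assume A1–A3 with $m_2=0$ and $W_t=0$. Let $F_\star$ preserve Lebesgue measure, let $\nu$ be uniform, and let $Y_t$ be $X_t$ plus nondegenerate centred wrapped normal noise. Generate the data at $\theta^\star$ and run the bootstrap filter at $\theta^\star$ with $N$ particles. Then*
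$$
\mathbb E\big[(\widehat{\mathcal L}/\mathcal L)^{1/2}\big]\le C\sqrt N\,e^{-cT}.
$$

The proof is in Section B.5. Unless $N$ is exponential in $T$, the error in $\log\widehat{\mathcal L}$ is thus at least of order $T$ with high probability. For the map in Example 1, Lemma 4 and Theorems 3 and 4 apply together. Lemma 4 concerns this standard estimator, and is not a lower bound for all methods that hold the parameter constant.

## 4 Discussion

In [1], parameter perturbations serve as a substitute for differentiation. We have shown that they can also substitute for process noise. Their effect on the likelihood is smooth uniformly in $T$, so it can be extrapolated away at a polylogarithmic price. Within the class studied here, the score and observed information of a deterministic chaotic model therefore cost no more, up to logarithms, than those of a model with independent latent variables.

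The results have limits. The state space is a torus, the model is analytic, and the observation log-density has bounded oscillation. The constants, including the tuning constants and the powers of the logarithms, depend on the model and its dimension, and have not been optimized. Noise-free maps with critical points, such as the logistic and Ricker maps, are not covered. Finally, Theorem 1 shows that A3 is necessary for (5), but a weaker condition might suffice for one fixed observation density.

## Appendix A. Proofs for the shift estimators

### A.1 A uniform form of Assumption A3

If $m_1=0$, Lemma 1 holds with $v=j=0$, so let $m_1\ge1$ in Sections A.1–A.3. For a path $\xi_{0:T}$, define $D=D(\xi)$ by
$$
(Dv)_t=v_t'-A(\xi_{t-1})v_{t-1}'-B(\xi_{t-1})v_{t-1}'',\qquad1\le t\le T.
$$
With $a_0=a_{T+1}=0$, its transpose is
$$
(D^\top a)_t=\big(a_t-A(\xi_t)^\top a_{t+1},\;-B(\xi_t)^\top a_{t+1}\big),\qquad0\le t\le T.\tag{9}
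$$

**Lemma 5.** *There are $\delta_0,\kappa>0$ such that $|D^\top a|_2\ge\kappa|a|_2$ for all $a$, all $T$ and all $\delta_0$-trajectories.*

*Proof.* A submersion from a compact manifold to a connected one is onto. Hence $\xi$ extends to a two-sided $\delta_0$-trajectory. Extending $a$ by zero makes (9) valid on $\mathbb Z$.

We first claim that $|a|_\infty\le C|D^\top a|_\infty$ for some $C$ and $\delta_0$. Otherwise there are $\delta_n$-trajectories with $\delta_n\to0$, and vectors $a^n$ with $|a^n|_\infty=1$ and $|D^\top a^n|_\infty\to0$. Shift time so that $|a_0^n|=1$. A coordinatewise limit along a subsequence gives a trajectory and a nonzero bounded solution of (2), contradicting A3.

Apply the claim to $\chi a$, where $\chi_t=e^{-\epsilon|t-s|}$. By (9), $|D^\top(\chi a)-\chi D^\top a|_\infty\le C\epsilon|\chi a|_\infty$. For small $\epsilon$ this term can be absorbed, which gives
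$$
|a_s|\le C\max_te^{-\epsilon|t-s|}|(D^\top a)_t|.
$$
Square this inequality and sum over $s$. ∎

### A.2 The change of variables (Lemma 1)

We use the Combes–Thomas estimate [23]. Let $\mathsf M$ be a complex block tridiagonal matrix with blocks bounded by $K$, and suppose that $\mathrm{Re}\langle b,\mathsf Mb\rangle\ge\kappa^2|b|_2^2/2$ for all $b$. Then
$$
|(\mathsf M^{-1})_{ts}|\le4\kappa^{-2}e^{-2\gamma|t-s|},\tag{10}
$$
where $\gamma$ depends only on $K$ and $\kappa$. Indeed, conjugation by $\mathrm{diag}(e^{\pm2\gamma t})$ changes $\mathsf M$ by at most $2K(e^{2\gamma}-1)$ in operator norm. For small $\gamma$ this is at most $\kappa^2/4$, so the conjugated matrices have inverses of norm at most $4\kappa^{-2}$. The hypotheses pass to averages of such matrices and to principal submatrices on intervals.

*Step 1: the correction.* Using a lift of $F$, put $h(x,v,u)=F_u(x+v)-F_\star(x)$. This is holomorphic in small $(v,u)$, and $h(x,0,0)=0$. Let $\xi$ be a $\delta_0$-trajectory and let $|u|_\infty,|e|_\infty\le\delta<\delta_0$. For now, $e$ is a free real parameter. We look for $v=D(\xi)^\top a$ such that
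$$
H_t(a):=v_t'-h(\xi_{t-1},v_{t-1},u_t)+e_t=0,\qquad1\le t\le T.\tag{11}
$$
Each $H_t$ is a fixed smooth function of $a_{t-1},a_t,a_{t+1},\xi_{t-1},\xi_t,u_t,e_t$. The matrix $\mathsf M=\partial_aH$ is block tridiagonal. Its blocks differ from those of $DD^\top$ by at most $C(|a|_\infty+\delta)$.

By Lemma 5 and (10), $(DD^\top)^{-1}$ is bounded in the supremum norm, uniformly in $T$. Also $|H(0)|_\infty\le C\delta$. For small $\delta$, the map $a\mapsto a-(DD^\top)^{-1}H(a)$ is therefore a contraction of a ball $|a|_\infty\le C\delta$, and $\mathsf M$ satisfies the hypotheses of (10) throughout this ball. The fixed point solves (11). It is smooth in $\xi$, holomorphic in $u$ and real for real $u$.

For real $u$ and $x=\xi+v$, equation (11) gives
$$
x_t'-F_{u_t}(x_{t-1})=\xi_t'-F_\star(\xi_{t-1})-e_t.\tag{12}
$$

*Step 2: the Jacobian.* Let $J=\partial_\xi v$, with $u$ and $e$ held fixed. Differentiating (11) gives
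$$
J=J_1-D^\top\mathsf M^{-1}J_2,\tag{13}
$$
where $J_1=\partial_\xi(D^\top a)$ and $J_2=\partial_\xi H$ are taken at fixed $a$. Both are banded and vanish when $a=0$ and $u=0$, so their entries are $O(\delta)$.

For a block matrix $\mathsf N$ depending on $(\xi,u,e)$, put
$$
\|\mathsf N\|=\sup\,\max_t\sum_se^{\gamma|t-s|}|\mathsf N_{ts}|.
$$
This norm is submultiplicative. By (10) and (13), $\|J\|\le C\delta\le1/2$. Define $j_t$ as the trace of the $t$-th diagonal block of the power series $\log(I+J)$. Then $|j_t|\le C\delta$ and $\det(I+J)=\exp\sum_tj_t$. The functions $v$ and $j$ of the lemma are those obtained at $e_t=\xi'_t-F_\star(\xi_{t-1})$. By (12), $\xi+v$ is then driven by $u$.

Fix real $u$ and $e$. Let $\Gamma_u$ be the map on paths which replaces each $x_t'$, $t\ge1$, by $x_t'-F_{u_t}(x_{t-1})$. It is a triangular diffeomorphism with Jacobian determinant one. Write $\xi\mapsto\xi+v$ in the coordinates $\Gamma_0$ on the source and $\Gamma_u$ on the target. By (12), it takes the form
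$$
(z,\tilde e)\mapsto(\psi_{\tilde e}(z),\tilde e-e).
$$
Hence $\det\partial_z\psi_e=\exp\sum_tj_t>0$.

The map $\psi_e$ sends the torus of free coordinates to itself. It is homotopic to the identity, because it adds to $z$ the corresponding coordinates of $v$. An orientation-preserving local diffeomorphism of degree one is a diffeomorphism. Changing variables by $\psi_e$, and then averaging over $e$, proves (i).

*Step 3: locality.* Take two configurations $(\xi,u)$ and $(\tilde\xi,\tilde u)$, with $e$ and $\tilde e$ now determined by $\xi$ and $\tilde\xi$. Let $n_t$ be the distance from $t$ to the nearest time at which they differ. The bounds below are trivial if $n_t\le2$.

On the interval $\mathcal I=\{1\le s\le T:|s-t|\le n_t-2\}$, the functions $H_s$ are the same for both configurations. Hence $(\bar{\mathsf M}(a-\tilde a))_s=0$ for $s\in\mathcal I$, where $\bar{\mathsf M}$ is the average of $\partial_aH$ over the segment from $\tilde a$ to $a$. The principal submatrix of $\bar{\mathsf M}$ on $\mathcal I$ therefore maps $(a-\tilde a)|_{\mathcal I}$ to a bounded vector supported at distance $n_t-2$ from $t$. By (10),
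$$
|a_t-\tilde a_t|\le Ce^{-\gamma n_t}.\tag{14}
$$
This proves (ii) for $v$.

To treat $j$, define the following seminorm, where the supremum is over pairs of distinct configurations:
$$
[\mathsf N]=\sup\,\max_te^{\gamma n_t}\sum_s|\mathsf N_{ts}-\tilde{\mathsf N}_{ts}|.
$$
Since $n_s\ge n_t-|t-s|$, we have
$$
[\mathsf N_1\mathsf N_2]\le[\mathsf N_1]\,\|\mathsf N_2\|+\|\mathsf N_1\|\,[\mathsf N_2],\qquad
[\mathsf N^{-1}]\le\|\mathsf N^{-1}\|^2[\mathsf N].
$$
By (14), the banded matrices $D^\top$, $\mathsf M$, $J_1$ and $J_2$ have bounded seminorms. Thus $[J]\le C$ by (13), and $[J^k]\le k2^{1-k}[J]$. Summing the series gives $[\log(I+J)]\le C$, which proves (ii) for $j$. ∎

### A.3 Characterization of bounded scores (Theorem 1)

Assume A3. By Lemma 1(ii), $v_s$ and $j_s$ vary by at most $Ce^{-\gamma|t-s|}$ as $u_t$ ranges over its complex ball. Cauchy's inequality gives the same bound for their derivatives in $\theta_t$. Formula (4) holds for any smooth $\varphi$, and by (3),
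$$
\sum_s|\partial_{\theta_t}\phi_s|\le C(1+\mathrm{Lip}\,\varphi).
$$
Differentiating (4) proves (5).

Conversely, assume (5), and let $a$ be a nonzero bounded solution of (2) along a trajectory $\bar x$. Shift time so that a fixed nonzero term of $a$ has index $s\ge2$. Put $T=2(s-1)$ and $b=a_s/|a_s|$.

Let $\theta^\epsilon_{1:T}$ equal $\epsilon b$ at time $s$ and zero elsewhere. Take as data the path $y^\epsilon$ driven by $\theta^\epsilon$ with the same free coordinates as $\bar x$. Integrating (5) gives
$$
|\bar\ell(\theta^\epsilon)-\bar\ell(0)|\le C(1+\mathrm{Lip}\,\varphi)\epsilon.
$$
By mollification, this also holds for $\varphi=-\beta\,\mathrm{dist}(\cdot,0)$. Divide by $\beta$ and let $\beta\to\infty$. Laplace's principle yields a trajectory $x^\epsilon$ with $\sum_{t=1}^T\mathrm{dist}(x_t^\epsilon,y^\epsilon_t)\le C\epsilon$.

Let $v$ be a limit point of $(y^\epsilon-x^\epsilon)/\epsilon$ as $\epsilon\to0$. Then $\sum_{t=1}^T|v_t|\le C$, and $(D(\bar x)v)_t=b\,1_{t=s}$ for $2\le t\le T$. By (2),
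$$
\langle a_t,v_t'\rangle-\langle a_{t-1},v'_{t-1}\rangle=|a_s|\,1_{t=s}.
$$
So $\langle a_t,v_t'\rangle$ is constant on $[1,s-1]$ and on $[s,T]$, and the two values differ by $|a_s|$. It follows that $(s-1)|a_s|\le C|a|_\infty$. This is impossible, since $s$ can be made arbitrarily large with $|a_s|$ unchanged. ∎

### A.4 Derivatives of log-partition functions

Let $\omega_t=(\xi_t,W_t,Z_t)$, where under $P$ the $W_t$ and $Z_t$ are independent of $\xi$.

There is $k_0\ge2$ such that the $k_0$-step transition density of $\xi$ satisfies
$$
c\le P^{k_0}(x,\tilde x)\le C.\tag{15}
$$
The upper bound already holds for one step. For the lower bound, cover $\mathbb X$ by finitely many small balls. By A2, for some $k_0$ any two of them are joined by a trajectory of $k_0$ steps. Replacing its endpoints by $x$ and $\tilde x$ gives a $\delta/2$-trajectory. It remains a $\delta$-trajectory when its intermediate points move by at most $c\delta$. Integrating over these points proves (15).

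Call a function $\psi(\omega)$ *localized at $t$ with constant $K$* if $|\psi|\le K$, and if $|\psi(\omega)-\psi(\tilde\omega)|\le Ke^{-\gamma l}$ whenever $\omega$ and $\tilde\omega$ agree on $[t-l,t+l]$. The approximation $\psi^{[l]}=\mathbb E_P[\psi\mid\omega_{t-l:t+l}]$ is then bounded by $K$, and is almost surely within $Ke^{-\gamma l}$ of $\psi$.

**Lemma 6.** *Let each $\phi_t$ be real and localized at $t$ with constant $C$, and let $Q\propto e^{\sum_t\phi_t}P$. Let $U$ and $V$ be bounded by one, with $U$ depending on $\omega_{0:s}$ and $V$ on $\omega_{s+n:T}$. Then $|\mathrm{Cov}_Q[U,V]|\le Ce^{-c\sqrt n}$.*

*Proof.* We may take $n$ large. Inside $(s,s+n)$, place $L\ge c\sqrt n$ *gaps*, each made of $k_0-1$ consecutive times, and separated by at least $\sqrt n$ times. The remaining times form blocks, whose configurations we denote by $\Omega_0,\dots,\Omega_L$.

Let $l_t$ be the largest radius for which $[t-l_t,t+l_t]$ meets at most one gap. Then $l_t\ge\sqrt n/2-1$ and $l_t\ge\mathrm{dist}(t,[s,s+n])$. Therefore
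$$
\sum_t|\phi_t-\phi_t^{[l_t]}|\le Cne^{-\gamma\sqrt n/4}.
$$
Replacing each $\phi_t$ by $\phi_t^{[l_t]}$ thus changes $Q$ by at most $Ce^{-c\sqrt n}$ in total variation. We make this replacement.

Let $l_t^0$ be the largest radius for which the window meets no gap. Put $\phi_t^\circ=\phi_t^{[l^0_t]}$, or $\phi^\circ_t=0$ if $t$ lies in a gap. Then $\phi_t^\circ$ depends on a single block. A nonzero difference $\phi_t^{[l_t]}-\phi^\circ_t$ depends only on one gap and the two adjacent blocks. It is exponentially small in the distance from $t$ to that gap. Hence the differences attached to any one gap have a bounded sum.

Integrate out the gaps and use (15). The law of the blocks is proportional to
$$
\prod_{i=0}^L\mu_i(d\Omega_i)\prod_{i=1}^LK_i(\Omega_{i-1},\Omega_i),\qquad c\le K_i\le C,
$$
for some finite measures $\mu_i$. The blocks form a Markov chain. Its $i$-th kernel is proportional to $K_i(\Omega_{i-1},\Omega_i)h_i(\Omega_i)\mu_i(d\Omega_i)$ for some function $h_i$, so it dominates $c/C$ times a fixed probability. The covariance of functions of $\Omega_0$ and $\Omega_L$ bounded by one is thus at most $2(1-c/C)^L$. ∎

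**Lemma 7.** *Let $\phi_t(\lambda)$ be holomorphic on a complex ball of fixed dimension and radius around a real point $\lambda_0$. Suppose that it is real for real $\lambda$, and localized at $t$ with constant $C$ for every $\lambda$. Then the partial derivatives of order $k\ge1$ of $\Lambda=\log\mathbb E_P\exp\sum_t\phi_t$ at $\lambda_0$ are bounded by $T(Ck)^{Ck}$.*

*Proof.* Let $Q$ be the measure of Lemma 6 at $\lambda_0$. Let $\psi_1,\dots,\psi_q$ be real and localized at $t_1,\dots,t_q$ with constant one. Let $n$ be the largest spacing between consecutive times after sorting, with $n=0$ if $q=1$. We claim that their joint cumulant satisfies
$$
|\mathrm{cum}_Q(\psi_1,\dots,\psi_q)|\le Cq^{2q+2}e^{-c\sqrt n}.\tag{16}
$$
The cumulant is a sum of at most $q^q$ products of at most $q$ mixed moments, with coefficients bounded by $q^q$. This settles the case $n=0$.

For $n>0$, the largest spacing splits the functions into two groups. Approximate each $\psi_i$ at radius $\lfloor n/3\rfloor$ and apply Lemma 6. Every mixed moment then factorizes over the two groups, up to an error $Cqe^{-c\sqrt n}$. With exactly factorized moments, the sum would be a joint cumulant of two independent groups, which is zero. This proves (16).

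At most $(T+1)(2qn+1)^q$ tuples of times have largest spacing $n$. Hence the sum of the bounds (16) over all tuples is at most $T(Cq)^{Cq}$.

Finally, a derivative of order $k$ of $\Lambda$ equals
$$
\sum_\pi\mathrm{cum}_Q\Big(\sum_t\partial_\beta\phi_t:\ \beta\in\pi\Big),
$$
where $\pi$ ranges over the at most $k^k$ partitions of the $k$ differentiations. Apply Cauchy's inequality to $\phi_t(\omega)$ and to $\phi_t(\omega)-\phi_t(\tilde\omega)$. It shows that $\partial_\beta\phi_t$ is localized at $t$ with constant $(Ck)^{|\beta|}$. Multilinearity of cumulants completes the proof. ∎

### A.5 Error of the shift estimators (Theorem 2 and Lemma 2)

*Proof of Theorem 2.* In (3), take $\theta_t=\theta+\tau Z_t$ and $w_t=W_t$, and add $\langle b,Z_t\rangle$ to $\phi_t$ for $t\ge1$. By Lemma 1 and A1, Lemma 7 applies with $\lambda=(\theta,\tau,b)$. It does so at every real point with $|\theta-\theta^\star|\le r$, $|\tau|\le r$ and $b=0$.

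By (4), $\Lambda(\theta,0,0)$ is $\ell(\theta)$ up to a constant. This proves the first claim. Also, at $b=0$,
$$
M_1(\tau):=\nabla_b\Lambda=\tau S_\tau^{(1)},\qquad M_2(\tau):=\nabla_b^2\Lambda-TI=\tau^2S^{(2)}_\tau .
$$
The derivatives of order $k$ of $M_1$ and $M_2$ are bounded by $T(Ck)^{Ck}$. By the symmetry of $Z$, $M_1$ is odd and $M_2$ is even. Moreover $M_2(0)=0$. Taylor's formula, with remainder of order $2p+j$ for $M_j$, gives the polynomial and the stated bound.

It remains to identify $\Pi(0)$, which can be done for fixed $T$. Let $\mathsf g=\nabla\bar\ell$ and $\mathsf H=\nabla^2\bar\ell+\mathsf g\mathsf g^\top$ at $(\theta,\dots,\theta)$. The posterior density of $Z=Z_{1:T}$ with respect to its prior is proportional to
$$
1+\tau\,\mathsf g^\top Z+\tfrac12\tau^2Z^\top\mathsf HZ+O(\tau^3).
$$
The moment assumptions give $\mathbb E[ZZ^\top(Z^\top\mathsf HZ)]=(\mathrm{tr}\,\mathsf H)I+2\mathsf H$. The posterior mean is therefore $\tau\nabla\bar\ell+O(\tau^3)$, and the posterior covariance is $I+\tau^2\nabla^2\bar\ell+O(\tau^3)$. Summing the blocks gives $\Pi(0)=\nabla^j\ell(\theta)$. ∎

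*Proof of Lemma 2.* Put $\bar\tau=1/(C_1p^{C_1})$. If $\Pi$ has degree less than $p$, then $\Pi(\bar\tau^2\sin^2(\vartheta/2))$ is a cosine polynomial in $\vartheta$ of degree less than $p$. By discrete orthogonality at the points $\vartheta_i$, its value at zero is $\sum_i\alpha_i\Pi(\tau_i^2)$, where
$$
\alpha_i=\frac1p\Big(1+2\sum_{k=1}^{p-1}\cos k\vartheta_i\Big).
$$
Summing the cosines gives (6), and this form shows that $|\alpha_i|\le2$. Also $\bar\tau/(2p)\le\tau_i\le\bar\tau$.

For large $C_1$, we have $\bar\tau\le r$, and the remainder in Theorem 2 is at most $Te^{-2p}$ at every node. The total error is at most $2pTe^{-2p}\le Te^{-p}$. ∎

## Appendix B. Proofs for the Monte Carlo shift estimators

### B.1 Forgetting in the perturbed model (Lemma 3)

We first show that, for some $n\le C\log(1/\tau)$ and every $x$,
$$
\tau^C\,\mathrm{Leb}\le\mathbb P_\tau(X_n\in\cdot\mid X_0=x)\le\tau^{-C}\,\mathrm{Leb}.\tag{17}
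$$
It suffices to prove this conditionally on the $W_t$. We split the $n$ steps into two end blocks of length $n_0$ and a middle block. Since $\tau\le1/2$, constants can be absorbed into powers of $\tau$.

*End blocks.* The state after $n_0$ steps is a function of the initial state and of the input $\zeta=(\Theta_{1:n_0},X''_{1:n_0})$. By A4 and compactness, for small $r$ it is a submersion in $\zeta$, uniformly over all relevant inputs, initial states and values of $W$. The density of $\zeta$ is at most $C\tau^{-dn_0}$. It is at least $c$ wherever all $|\Theta_t-\theta|\le c\tau$.

By the local normal form of a submersion, the image of Lebesgue measure on the input region has bounded density. Likewise, the image of Lebesgue measure on an input ball of radius $c\tau$ has density at least $\tau^C$ on a ball of radius $c'\tau$ around the image of its centre. The final state is also Lipschitz in the initial state. For a small constant $\epsilon$, we obtain two facts.

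- The $n_0$-step kernel is at most $\tau^{-C}\,\mathrm{Leb}$. This gives the upper bound in (17).
- Let $\bar x_{0:n_0}$ be any path driven by the constant parameter $\theta$ and the given $W$. From every point within $\epsilon\tau$ of $\bar x_0$, the kernel is at least $\tau^C\,\mathrm{Leb}$ on the ball of radius $\epsilon\tau$ around $\bar x_{n_0}$.

*Middle block.* Let $\mathcal B_1,\mathcal B_2$ be any balls of radius $\epsilon\tau$. Take $l=\lceil C\log(1/\tau)\rceil$ and the horizon $n_1=2l+k_0$. Fix the controls, and let $\mathbb P^u$ be the law of the resulting chain started from the uniform distribution. By Lemma 1(i), the $\mathbb P^u$-probability of any set of paths is within a factor $e^{Cn_1}$ of the $P$-probability that $x=\xi+v$ lies in it.

Each $F_{u_t}$ is a surjective submersion, so it maps Lebesgue measure to a density that is uniformly bounded below. The density $f$ is also bounded below. Thus $X_0$ and $X_{n_1}$ both have densities at least $e^{-Cn_1}$ under $\mathbb P^u$.

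By Lemma 1(ii), $x_0$ is within $\epsilon\tau/4$ of a function $\hat x_0$ of $\xi_{0:l}$. Similarly, $x_{n_1}$ is within $\epsilon\tau/4$ of a function $\hat x_{n_1}$ of $\xi_{l+k_0:n_1}$. Writing $\frac34\mathcal B$ and $\frac12\mathcal B$ for concentric balls, and using (15) in the second line,
$$
\begin{aligned}
P(x_0\in\mathcal B_1,\ x_{n_1}\in\mathcal B_2)&\ge P(\hat x_0\in\tfrac34\mathcal B_1,\ \hat x_{n_1}\in\tfrac34\mathcal B_2)\\
&\ge c\,P(\hat x_0\in\tfrac34\mathcal B_1)\,P(\hat x_{n_1}\in\tfrac34\mathcal B_2)\\
&\ge c\,P(x_0\in\tfrac12\mathcal B_1)\,P(x_{n_1}\in\tfrac12\mathcal B_2)\ \ge\ e^{-Cn_1}\tau^{2m}.
\end{aligned}
$$
Hence $\mathbb P^u(X_0\in\mathcal B_1,X_{n_1}\in\mathcal B_2)\ge\tau^C$, uniformly in the controls.

*Conclusion.* Take $n=n_1+2n_0$, and fix a starting point $x$ and a target $\tilde x$. Choose a driven path for the first block that starts at $x$. By surjectivity, choose one for the last block that ends at $\tilde x$. Centre $\mathcal B_1$ at the end of the first path and $\mathcal B_2$ at the start of the second. Composing the three bounds gives the lower bound in (17) on a ball around $\tilde x$. Since $\tilde x$ is arbitrary, (17) follows.

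Now set $G_k=1$ for $k>t$, and let $h_k(x)=\mathbb E_\tau[\prod_{i>k}G_i\mid X_k=x]$. By (17), the expectation in (a) lies between $c^{n+1}\tau^C\int h_{s+n}$ and $\tau^{-C}\int h_{s+n}$. This proves (a).

The tilted chain in (b) is Markov. By the same bounds, its $n$-step kernel from time $k$ dominates $c^n\tau^{2C}\ge\tau^{C'}$ times the probability density proportional to $h_{k+n}$. The total variation distance in (b) is thus at most $(1-\tau^{C'})^{\lfloor i/n\rfloor}$. This is at most $2e^{-i/R}$ after enlarging the exponent in $R$. ∎

### B.2 Truncation in time

Let $\mathbb E^{a,b}$ refer to the perturbed model started from $\nu$ at time $a$ and conditioned on $y_{a+1:b}$. Let $U$ be a function of $Z_{s:t}$ bounded by one. If $a\le(s-\Delta-1)\vee0$ and $b\ge(t+\Delta)\wedge T$, then
$$
|\mathbb E^{0,T}U-\mathbb E^{a,b}U|\le CRe^{-\Delta/R}.\tag{18}
$$

To see this, note first that the future given $X_a$ has the same law under $\mathbb E^{0,b}$ and $\mathbb E^{a,b}$. By Lemma 3(b), these two expectations of $U$ differ by at most $Ce^{-\Delta/R}$. Next, if $b<T$,
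$$
\mathbb E^{0,T}U-\mathbb E^{0,b}U=\frac{\mathrm{Cov}^{0,b}[U,h(X_b)]}{\mathbb E^{0,b}h(X_b)},\qquad h(x)=\mathbb E_\tau[G_{b+1}\cdots G_T\mid X_b=x].
$$
The numerator is at most $Ce^{-\Delta/R}\sup h$ in absolute value by (b), and the denominator is at least $R^{-1}\sup h$ by (a). This proves (18).

Lemma 3(b) also gives $|\mathrm{Cov}^{0,T}[Z_s,Z_t]|\le Ce^{-|t-s|/R}$. Consider the quantities (7), or the expectations of the estimators of Section 3.3 under exact sampling from each window. At each node, they differ from $S^{(j)}_\tau$ by at most
$$
CT\tau^{-2}\Delta Re^{-\Delta/R}\le Te^{-p}.\tag{19}
$$
The last inequality holds for large $C_2$, because $R$ and $\tau^{-1}$ are at most $Cp^C$.

### B.3 Fixed-lag estimators (Theorem 3)

We use the telescoping decomposition of [24, Chapter 7] and keep track of $R$. Fix a node. Let $\mathsf X_t=(X_t,Z_{(t-2\Delta)\vee1:t})$. Let $\eta_t$ be its law given $y_{1:t-1}$, and let $\eta_t^N$ be the empirical measure of the particles. Given the past, the particles at time $s$ are i.i.d. with a law $\mu_s$, where $\mu_1=\eta_1$.

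For $|\psi|\le1$, put $\mathcal Q_{s,t}\psi=\mathbb E_\tau[\psi(\mathsf X_t)G_s\cdots G_{t-1}\mid\mathsf X_s]$. Then
$$
(\eta^N_t-\eta_t)\psi=\sum_{s=1}^t\Big(\frac{\eta_s^N\mathcal Q_{s,t}\psi}{\eta_s^N\mathcal Q_{s,t}1}-\frac{\mu_s\mathcal Q_{s,t}\psi}{\mu_s\mathcal Q_{s,t}1}\Big).
$$
Omitting the indices $s,t$, define
$$
h=\frac{\mathcal Q1}{\mu_s\mathcal Q1},\qquad q=h\Big(\frac{\mathcal Q\psi}{\mathcal Q1}-\frac{\mu_s\mathcal Q\psi}{\mu_s\mathcal Q1}\Big).
$$
We have $\mu_sh=1$ and $\mu_sq=0$. By Lemma 3, $R^{-1}\le h\le R$ and $|q|\le2R\rho_{t-s}$, where $\rho_i=\min(1,2e^{-(i-2\Delta-1)/R})$. Put $\varrho=\sum_{i\ge0}\rho_i\le C(\Delta+R)$. The $s$-th term of the sum equals
$$
\frac{\eta_s^Nq}{\eta_s^Nh}=\eta_s^Nq+\frac{(\eta_s^Nq)(1-\eta_s^Nh)}{\eta_s^Nh}.\tag{20}
$$

Conditional independence gives $\|\eta_s^Nq\|_4\le CR\rho_{t-s}/\sqrt N$ and $\|1-\eta^N_sh\|_4\le CR/\sqrt N$. The left side of (20) therefore yields
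$$
\|(\eta_t^N-\eta_t)\psi\|_4\le CR^2\varrho/\sqrt N.\tag{21}
$$

Now take functions $|\psi_t|\le1$. For fixed $s$, the first terms on the right of (20), summed over $t\ge s$, form a martingale difference of $L^2$ norm at most $CR\varrho/\sqrt N$. Each second term has $L^2$ norm at most $CR^3\rho_{t-s}/N$. Hence
$$
\Big\|\sum_t(\eta_t^N-\eta_t)\psi_t\Big\|_2\le CR^3\varrho\Big(\sqrt{\frac TN}+\frac TN\Big).\tag{22}
$$

The particle version of each term of (7) is a rational function of boundedly many averages $\eta_b^N\psi$ at a single time $b$. These averages are bounded, and the denominator is a power of $\eta_b^NG_b\ge c$. The function thus has bounded first and second derivatives on the relevant convex set. At most $C\Delta^2$ terms share the same time $b$.

Expand each term to first order. Bound the linear parts by (22) and the quadratic remainders by (21). The particle error is at most
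$$
C\tau^{-2}\Delta^2R^4\varrho^2\Big(\sqrt{\frac TN}+\frac TN\Big),
$$
and the prefactor is at most $Cp^C$. Add (19), sum over the nodes and apply Lemma 2. Since $e^{-p}\le1/N$, the theorem follows. ∎

### B.4 Estimators with nearly linear cost (Theorem 4 and Corollary 1)

*Proof of Theorem 4.* We first minorize the conditional particle filter on a window, by the argument of Lindsten, Douc and Moulines [25]; see also [26].

Let $\psi\ge0$ be a bounded function of the path. Let $\mathcal Q_s\psi$ be the conditional expectation of $\psi\,G_s\cdots G_b$ given the path up to time $s$. Let $\mathsf X_s^0,\dots,\mathsf X_s^{N_0}$ be the particle paths at time $s$, with the frozen one first, and put
$$
U_s=\frac{\sum_i\mathcal Q_s\psi(\mathsf X^i_s)}{\sum_i\mathcal Q_s1(\mathsf X^i_s)}.
$$
The expectation of $\psi$ at the selected path is $\mathbb EU_b$. Given the past, the free particles at time $s$ are i.i.d. with a law $\mu_s$ such that $\mu_s\mathcal Q_s\psi/\mu_s\mathcal Q_s1=U_{s-1}$. Here $U_a$ stands for $\mathbb E^{a,b}\psi$.

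Drop the frozen particle from the numerator of $U_s$. In the contribution of free particle $i$, bound the terms $0$ and $i$ of the denominator by $\sup\mathcal Q_s1$. Jensen's inequality for the remaining terms, followed by Lemma 3(a), gives
$$
\mathbb E[U_s\mid\text{past}]\ge\frac{N_0\,\mu_s\mathcal Q_s\psi}{2\sup\mathcal Q_s1+(N_0-1)\mu_s\mathcal Q_s1}\ge\frac{U_{s-1}}{1+2R/N_0}.
$$
Since $N_0\ge2R(b-a)$, the kernel dominates $e^{-1}$ times its invariant law. After $\lceil C_3p\rceil$ updates, each path is therefore within $(1-e^{-1})^{C_3p}$ of that law in total variation.

For large $C_3$, this adds a bias of at most $CT\tau^{-2}\Delta(1-e^{-1})^{C_3p}\le Te^{-p}$ at each node. With (19) and Lemma 2, the total bias is at most $CpTe^{-p}\le Cp/N$.

The entries of $\bar Z_t$ and $\bar V_t$ have variance at most $C\Delta^2/N$, and are independent across times and nodes. The standard deviation of $\widehat S_N^{(j)}$ is thus at most $Cp^C\sqrt{T/N}$.

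Each of the $pNT$ paths costs at most $CpN_0\Delta\le Cp^C$ calls. Finally, (8) follows by taking $N=\lceil C\varepsilon^{-2}(\log(3T/\varepsilon))^C\rceil$. ∎

*Proof of Corollary 1.* Run $k=\lceil\log_2(2T/\varepsilon)\rceil$ steps. At each step, request root mean squared error $c_1\varepsilon\sqrt T/(200k)$, where $c_1$ is a small constant. By Markov's inequality, with probability at least $0.99$, every error made at an iterate within $r_1$ of $\hat\theta$ is at most $c_1\varepsilon\sqrt T$.

By Theorem 2, the third derivatives of $\ell$ are at most $CT$. On this event, the estimated Hessian at such an iterate is therefore within $(Cr_1+c_1)T$ of $\nabla^2\ell$ everywhere on the ball of radius $r_1$ around $\hat\theta$. For small $r_1$ and $c_1$, its inverse has operator norm at most $2/(\iota T)$, and
$$
|\theta_{i+1}-\hat\theta|\le\tfrac12|\theta_i-\hat\theta|+\frac{2c_1\varepsilon}{\iota\sqrt T}.
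$$
Take $r_1\le r/2$ and $c_1\le\iota r_1/4$. The iterates then stay in the ball, and $|\theta_k-\hat\theta|\le\varepsilon/\sqrt T$. ∎

### B.5 Collapse of the unperturbed filter (Lemma 4)

Let $p(y\mid x)$ be the density of the data given $X_0=x$, and let $p(y)$ be their marginal density. Condition on the data and on the initial particles $x^1,\dots,x^N$. By unbiasedness of the bootstrap filter, the mean of $\widehat{\mathcal L}$ is $N^{-1}\sum_ip(y\mid x^i)$. Jensen's inequality and subadditivity of the square root give
$$
\mathbb E\big[(\widehat{\mathcal L}/\mathcal L)^{1/2}\big]\le\sqrt N\,\sup_x\int\sqrt{p(y\mid x)\,p(y)}\,dy.
$$

Fix an orbit $(\bar x_t)$. Let $c_0>0$ be the mean of $\cos2\pi(Y_{t,1}-X_{t,1})$, and put
$$
\mathcal A=\Big\{y:\ \sum_t\cos2\pi(y_{t,1}-\bar x_{t,1})>c_0T/2\Big\}.
$$
Given the hidden orbit, the summands are independent with means $c_0\cos2\pi(X_{t,1}-\bar x_{t,1})$. Hoeffding's inequality gives $p(\mathcal A^c\mid\bar x_0)\le e^{-cT}$.

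Under the model, $\Sigma=\sum_t\cos2\pi(X_{t,1}-\bar x_{t,1})$ has mean zero, because each $X_t$ is uniform. Apply Lemma 7 with $\phi_0=j_0$ and $\phi_t=j_t+\lambda\cos2\pi(x_{t,1}-\bar x_{t,1})$. It gives $\log\mathbb Ee^{\lambda\Sigma}\le CT\lambda^2$ for $|\lambda|\le1$. Hence $\Sigma\le T/4$ except with probability $e^{-cT}$. A second use of Hoeffding's inequality gives $p(\mathcal A)\le2e^{-cT}$.

By the Cauchy–Schwarz inequality, the integral is at most $p(\mathcal A)^{1/2}+p(\mathcal A^c\mid\bar x_0)^{1/2}\le Ce^{-cT}$. ∎
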